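\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\hu}{\widehat{u}}

\title{Simulation from high-energy quasi-stationary distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An absorbing Markov process on a countable state space often has a continuum of `high-energy' quasi-stationary distributions (QSDs), under which absorption is exponentially slower than from any fixed state. Griffin, Jenkins, Roberts and Spencer left open the problem of simulating them. We solve it with a sampler that keeps its particles on a stack and needs only the absorption rate, a suitably distant starting state and a simulator. For every process, reducible or not, whose absorption time tends to infinity with the starting state, the output approaches the set of QSDs with the prescribed rate, and each extremal one can be selected. For downward skip-free processes, $n$ calls to the simulator and $O(\log n)$ particles estimate any probability with root mean square error at most $3/\sqrt n+O(n^{-1}\log n)$, and this order is optimal. For subcritical multitype branching processes with finite variance, a weighted version satisfies a central limit theorem in the irreducible case. In the reducible case it estimates each of an explicit family of QSDs with error of order $n^{-1/2}\log n$.

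\medskip\noindent
\emph{Keywords:} Quasi-stationary distributions; limiting conditional distributions; simulation; splitting; Poisson equation; Martin boundary

\noindent
\emph{Mathematics Subject Classification:} Primary 60J27; Secondary 65C05, 60J80
\end{abstract}

\section{Introduction}

A population or epidemic model that is certain to die out may still settle into an equilibrium when conditioned on survival. On an infinite state space there is often a continuum of such equilibria \cite{seneta1966,vandoorn1991}. A fixed initial state typically leads to the one that is absorbed fastest, and the others arise from initial distributions with heavier tails.

Griffin, Jenkins, Roberts and Spencer \cite{griffin2017} developed Sequential Monte Carlo (SMC) samplers which respect the dependence of the equilibrium on the initial communicating class. They observed that their finite particle systems cannot reach the heavy-tailed equilibria, which they called `high energy', and posed the design of a sampler for these as an open problem. In this paper we give such a sampler, prove that it converges under a single standard condition, and show that it attains the Monte Carlo rate for several large classes of processes.

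\subsection{High-energy quasi-stationary distributions}

Let $(X(t))_{t\ge0}$ be a non-explosive Markov process on $S\cup\{0\}$, where $S$ is countably infinite and $0$ is absorbing. We do not assume that $S$ is irreducible. Let $\tau$ be the absorption time and $P_t$ the transition function restricted to $S$. Put
\[
g_\beta(x)=\EE_x[e^{\beta\tau}],\qquad \lambda=\sup\{\beta: g_\beta(x)<\infty\text{ for all }x\in S\}.
\]

\begin{defn}
A probability distribution $u$ on $S$ is a \emph{quasi-stationary distribution with rate $\alpha>0$}, or $\alpha$-QSD, if $uP_t=e^{-\alpha t}u$ for all $t\geq0$. We write $\cQ_\alpha$ for the convex set of these. An $\alpha$-QSD has \emph{high energy} if $\alpha<\lambda$.
\end{defn}

On a reducible space one may first restrict $S$ to a subset which the process can leave only by absorption; this can only increase $\lambda$. If the limiting conditional distribution (LCD) $\lim_t\PP_\nu[X(t)\in\cdot\mid\tau>t]$ exists, it is a QSD with rate $\alpha=-\lim_t t^{-1}\log\PP_\nu[\tau>t]$. We regard $\alpha$ as given.

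Writing $x\to\infty$ when $x$ leaves every finite set, we use the condition of Ferrari, Kesten, Mart\'inez and Picco \cite{ferrari1995}:
\begin{equation}\tag{A}\label{A}
\lim_{x\to\infty}\PP_x[\tau\le t]=0\qquad\text{for every }t>0.
\end{equation}
\emph{Unless stated otherwise, we assume \eqref{A} and fix $0<\alpha<\beta<\lambda$.} We write $g=g_\alpha$, use $\|\cdot\|$ for the $\ell^1$ norm of a measure, and give functions on $S$ the value zero at state $0$. Constants $C$ may change from line to line and do not depend on the run length or the starting state.

Existing simulation methods aim at other QSDs. Fleming--Viot systems have been shown in several settings to select the QSD with rate $\lambda$ \cite{asselah2016,tough2023,villemonais2015}. The supercritical branching method of Groisman and Jonckheere \cite{groisman2013} and the reinforced processes of \cite{aldous1988,blanchet2016} estimate a principal eigenvector. Bena\"im, Berah and Germain \cite{benaim2026} show that strong reinforcement can select any QSD of a generic finite reducible chain, but a finite chain has no QSD of high energy. There is a simple obstacle for SMC. If finitely many weighted particles are propagated without bias, their expected total weight given the initial configuration is $O(e^{-\beta t})$, whereas an $\alpha$-QSD loses mass only at rate $\alpha$. We know of no earlier general sampler for high-energy QSDs.

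Their structure is better understood. Ben-Ari and Jiang \cite{benari2024} represent them, for irreducible chains, through limits of normalized Green functions. Yamato \cite{yamato2022} treats skip-free chains, and Maillard \cite{maillard2018} and Hong and Yao \cite{hong2024} treat branching processes. Our sampler builds on the first of these descriptions. Its other ingredients are also familiar: splitting according to an importance function \cite{dean2009,kahn1951}, and depth-first traversal with a stack, recently used for diffusion Monte Carlo by Braams \cite{braams2026}. What is new is the use of a \emph{subcritical} tree with a distant root, and the analysis showing that a fragment of one such tree already gives Monte Carlo accuracy.

\subsection{Motivating example: linear death process}

Let the process jump from $k$ to $k-1$ at rate $k$. Each state is a communicating class and $\lambda=1$. For $0<\alpha<1$ the $\alpha$-QSD has generating function $1-(1-s)^\alpha$ and infinite mean. One could try to estimate it by weighting trajectories from a distant state by $e^{\alpha t}$, but these weights have infinite variance once $\alpha\geq1/2$.

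Instead, place a state $z$ of order $n^{1/\alpha}$ on a stack and repeat the following step $n$ times, starting again from $z$ if the stack empties.
\begin{quote}
Remove the top state and run the process from it for an exponential time of rate $\alpha$. If it survives, put two copies of its final state on the stack.
\end{quote}
We shall see that the removed states estimate any probability under the $\alpha$-QSD with root mean square error at most $3/\sqrt n+O(n^{-1}\log n)$, while the stack holds $O(\log n)$ particles. The same constant $3$ serves for every downward skip-free process and every $\alpha<\lambda$.

Section \ref{sec:sampler} defines the sampler. Section \ref{sec:conv} proves convergence to $\cQ_\alpha$ under \eqref{A} and shows that every extreme point can be selected. Section \ref{sec:rates} gives two rates: a central limit theorem, under uniqueness and a growth bound on a Poisson equation, and a slightly weaker bound without uniqueness, when $g$ is known up to constant factors. Section \ref{sec:regions} proves the skip-free bounds and a matching lower bound, and extends the Monte Carlo rate, for small $\alpha$, to processes that descend through finite regions. Section \ref{sec:branching} treats branching processes, including the transient immunity process of \cite{griffin2017}. Throughout, cost is the number of calls to the simulator. We do not count the jumps within a call, which may be numerous when the rates are unbounded.

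\section{The stack sampler}\label{sec:sampler}

\subsection{Idea and algorithm}

Observing the process after an exponential time of rate $\alpha$ gives the kernel
\[
P=\int_0^\infty\alpha e^{-\alpha t}P_t\,dt .
\]

\begin{prop}\label{prop:half}
A probability distribution $u$ belongs to $\cQ_\alpha$ if and only if $2uP=u$.
\end{prop}
\begin{proof}
Necessity follows by integration. If $2uP=u$, then $m(t)=uP_t(y)$ satisfies $m(t)=2\alpha e^{\alpha t}\int_t^\infty e^{-\alpha s}m(s)\,ds$. Hence $m'=-\alpha m$.
\end{proof}

Doubling the survivors therefore preserves every $\alpha$-QSD. From a single state it produces a subcritical family, because $P_tg_\beta\le e^{-\beta t}g_\beta$ gives
\begin{equation}\label{eq:drift}
2Pg_\beta\le\rho g_\beta,\quad\text{where }\rho=\frac{2\alpha}{\alpha+\beta}<1,\qquad\text{and likewise}\quad 2Pg\le g.
\end{equation}
Summing gamma densities, the mean occupation measure of the family is
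\[
G=\sum_{k\ge0}(2P)^k=I+2\alpha U,\qquad U=\int_0^\infty e^{\alpha t}P_t\,dt,\qquad G1=2g-1 .
\]
We write $K_z=G(z,\cdot)/G1(z)$ for its normalization.

Algorithm \ref{alg} explores such families depth first. It also allows an importance function $W:S\to[1,\infty)$, a particle at $x$ having weight $1/W(x)$. As in the regional resampling of \cite{griffin2017}, this moves effort to parts of the space with little mass. The \emph{unweighted} sampler is the case $W=1$.

\begin{algorithm}[ht]
\caption{Stack sampler}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Rate $\alpha$, starting state $z$, number of calls $n$, function $W$, an empty stack.
\FOR{$i=1,\dots,n$}
\STATE If the stack is empty, put $z$ on it.
\STATE Remove the top state and call it $X_i$.
\STATE Simulate $Y_i\in S\cup\{0\}$ by running the process from $X_i$ for an $\mathrm{Exp}(\alpha)$ time.
\STATE Put $\xi_i=\lfloor 2W(Y_i)/W(X_i)+\zeta_i\rfloor$ copies of $Y_i$ on the stack, with $\zeta_i$ uniform on $[0,1)$.
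\ENDFOR
\RETURN $\hu_n=\sum_{i}W(X_i)^{-1}\delta_{X_i}\big/\sum_iW(X_i)^{-1}$.
\end{algorithmic}
\end{algorithm}

Note that $\xi_i=0$ when $Y_i=0$. A \emph{cycle} begins whenever $z$ is put on an empty stack. Complete cycles are independent copies of a branching process with mean kernel
\[
A(x,y)=2P(x,y)W(y)/W(x).
\]
Let $T$ be the number of steps in a complete cycle, so that $\EE T=GW(z)/W(z)$. Let $R_n$ be the number of cycles begun, and $H_n$ the largest size of the stack, during the first $n$ steps. Put $m_n=n^{-1}\sum_{i\le n}\delta_{X_i}$.

For bounded $\phi$, let $Z_n(\phi)$ be the sum of $\phi$ over the final stack. Counting what enters and leaves the stack gives the identity on which our analysis rests:
\begin{equation}\label{eq:balance}
n\,m_n(\phi-A\phi)=R_n\phi(z)-Z_n(\phi)+M_n(\phi),\qquad M_n(\phi)=\sum_{i=1}^n\{\xi_i\phi(Y_i)-A\phi(X_i)\}.
\end{equation}
We use the following conditions on $W$.
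\begin{itemize}
\item[(W1)] $W\le Cg_\beta$, and $P(W^p)\le CW^p$ for some $p>2$.
\item[(W2)] $2PW\ge cW$ outside a finite set $F_0$, for some $c>1$.
\end{itemize}
Both hold for $W=1$, since \eqref{A} gives $P1(x)\to1$. Under (W1), $\EE T<\infty$ and the conditional $p$th moments of the $\xi_i$ are bounded. Thus $M_n(\phi)$ is a martingale with $\EE M_n(\phi)^2\le Cn\sup|\phi|^2$.

\subsection{Invariance}

The next result explains why the sampler does not prefer the rate $\lambda$. It is a version of the stationary ancestry of a typical vertex in a large tree \cite{aldous1991}, and is not needed later.

\begin{prop}
Let $u\in\cQ_\alpha$; neither \eqref{A} nor $\alpha<\lambda$ is required. The unweighted sampler has an invariant law on infinite stacks under which the top state has law $u$.
\end{prop}
\begin{proof}
Encode a stack by $(x_j,b_j)_{j\ge0}$, where $x_0$ is the top state, $x_{j+1}$ is the parent of $x_j$, and $b_j=1$ if the twin of $x_j$ is still waiting. On survival, a step prepends $(Y,1)$. On absorption, it deletes the entries before the first $j$ with $b_j=1$ and resets that bit to $0$.

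Let the $b_j$ be independent fair bits, and let $(x_j)$ be an independent Markov chain with $x_0\sim u$ and transition probabilities $2u(x)P(x,y)/u(y)$ from $y$ to $x$. A cylinder of length $k+1\geq2$ has probability
\[
\tfrac12u(x_k)P(x_k,x_{k-1})\cdots P(x_1,x_0).
\]
After one step, a cylinder with $b_0=1$ has this same probability. One with $b_0=0$ has this probability multiplied by $\sum_{j\ge0}P^j(1-P1)(x_0)$. The sum equals $1$, since absorption is certain from the support of $u$.
\end{proof}

A distant starting state is a finite substitute for this infinite ancestry.

\section{Proof of convergence}\label{sec:conv}

From now on the starting state $z=z_n$ may depend on $n$. We call $(z_n)$ \emph{moderate} if $\log g_\beta(z_n)=O(n^\varepsilon)$ for every $\varepsilon>0$. Any sequence that moves to infinity slowly enough is moderate.

\begin{thm}\label{thm:conv}
Assume \eqref{A} and $\alpha<\lambda$. Let $W$ satisfy {\rm(W1)} and {\rm(W2)}, for example $W=1$.
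\begin{itemize}
\item[(i)] If $z_n\to\infty$ is moderate, then $\inf_{u\in\cQ_\alpha}\|\hu_n-u\|\to0$ in probability.
\item[(ii)] For every extreme point $u$ of $\cQ_\alpha$ there is a moderate sequence $z_n\to\infty$ for which $\|\hu_n-u\|\to0$ in probability.
\end{itemize}
\end{thm}

The proof uses four lemmas. The first two control the boundary terms in \eqref{eq:balance}. Let $D_n$ be the largest generation among $X_1,\dots,X_n$, the root of a cycle having generation zero.

\begin{lem}\label{lem:stack}
Under {\rm(W1)},
\[
H_n\le(D_n+1)\max(1,\xi_1,\dots,\xi_n),\qquad \PP[D_n\ge k]\le Cn\,g_\beta(z)\rho^k,
\]
with $C=1$ if $W=1$. If $(z_n)$ is moderate, then $H_n/\sqrt n\to0$ in probability.
\end{lem}
\begin{proof}
By induction, generations are non-decreasing up the stack, and particles of the same generation on the stack are siblings. This gives the first bound. At most $n$ cycles are begun, and generation $k$ of each has mean size $A^k1(z)\le C\rho^kg_\beta(z)$ by \eqref{eq:drift}. This gives the second. For moderate $(z_n)$ we obtain $D_n=O_\PP(n^\varepsilon)$ for every $\varepsilon>0$, while $\max_{i\le n}\xi_i=O_\PP(n^{1/p})$ and $p>2$.
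\end{proof}

If $F\subset S$ is finite, then $\min_{x\in F}\PP_x[\tau\le1]>0$. By the strong Markov property and a Chernoff bound for a sum of $k$ exponential times,
\begin{equation}\label{eq:hit}
P^j\ind_F(z)\le C_F\,\PP_z[\tau\le t+1]+2^ke^{-\alpha t/2},\qquad 0\le j\le k,\quad t>0 .
\end{equation}
In particular $P\ind_F(z)\to0$ as $z\to\infty$.

\begin{lem}\label{lem:starts}
Assume {\rm(W1)} and {\rm(W2)}. If $z_n\to\infty$, then $\EE R_n=o(n)$. Moreover, there is $a>0$ such that $\EE R_n=O(1)$ whenever, for all large $n$,
\begin{equation}\label{eq:far}
\PP_{z_n}[\tau\le a\log n]\le n^{-a}.
\end{equation}
\end{lem}
\begin{proof}
Fix $c_1\in(1,c)$. Outside $F_0$ the number of children has mean at least $c$ and bounded second moment. So there is $s_0>0$ such that, for such parents,
\[
\EE e^{-s\xi}\le1-cs+Cs^2\le e^{-c_1s},\qquad 0\le s\le s_0 .
\]
Let $N_j$ be the size of generation $j$ of a cycle, and $E_j$ the event that generations $0,\dots,j-1$ avoid $F_0$. Then $\ind_{E_j}\exp(-s_0c_1^{-j}N_j)$ is a supermartingale. Hence
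\[
\PP[E_k,\ N_k<c_1^k/2]\le e^{-s_0/2}=:1-2q .
\]
Also $\PP[E_k^c]\le\sum_{j<k}A^j\ind_{F_0}(z)\le C2^k\max_{j<k}P^j\ind_{F_0}(z)$. Using \eqref{eq:hit} with $t=4k/\alpha$,
\[
\PP[T\ge c_1^k/2]\ge2q-C2^k\,\PP_z[\tau\le1+4k/\alpha]-C(4/e^2)^k .
\]
Whenever $\PP[T\ge m]\ge q$, counting the cycles needed to obtain $\lceil n/m\rceil$ of length at least $m$ gives $\EE R_n\le\lceil n/m\rceil/q$. For the first claim, take $k$ large and fixed and use \eqref{A}. For the second, take $k=\lceil\log(2n)/\log c_1\rceil$ and then $a$ large.
\end{proof}

\begin{lem}\label{lem:tight}
Assume {\rm(W1)} and {\rm(W2)}. If probability distributions $\mu_n$ satisfy $\mu_n(\phi-A\phi)\to0$ for every bounded $\phi$, then $(\mu_n)$ is tight and each limit point $\mu$ satisfies $\mu A=\mu$.
\end{lem}
\begin{proof}
For finite $F$ we have $A\ind_F(x)\le C_FP\ind_F(x)\to0$ as $x\to\infty$. So $A\ind_{F^c}\ge c_1>1$ outside some finite set $F'$. Taking $\phi=\ind_{F^c}$ gives
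\[
\limsup_n\mu_n(S\setminus F')\le c_1^{-1}\limsup_n\mu_n(S\setminus F).
\]
Iteration proves tightness. The functions $\phi=\ind_{\{y\}}$, for which $A\phi$ is bounded, identify the limits.
\end{proof}

For irreducible chains the last lemma is essentially contained in \cite{benari2024}. We include a proof that allows reducibility.

\begin{lem}\label{lem:martin}
Every sequence $z\to\infty$ has a subsequence along which $K_z$ converges to an element of $\cQ_\alpha$. Every element of $\cQ_\alpha$ is a mixture of such limits, and every extreme point is itself such a limit.
\end{lem}
\begin{proof}
We have $K_z(\phi-2P\phi)=\phi(z)/G1(z)$, and $G1(z)\to\infty$ by \eqref{A}. Lemma \ref{lem:tight} with $W=1$ gives the first statement. It follows that the closure $\mathcal K$ of $\{K_z:z\in S\}$ in $\ell^1$ is compact.

Let $u\in\cQ_\alpha$. Choose a strictly positive measure $\nu$ with $\nu G1<\infty$, and put $u_j=\min(u,j\nu G)$, so that $u_j\uparrow u$. Then $\nu_j:=u_j-2u_jP\ge0$. Since $u_j(2P)^k\le j\nu G(2P)^k\to0$ as $k\to\infty$, we have $u_j=\nu_jG$. Thus $u_j/\|u_j\|$ is a mixture of the $K_z$. By compactness, $u$ is the mean of a probability measure $\pi$ on $\mathcal K$.

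The functional $\mu\mapsto1-2\mu P1$ is positive at each $K_z$ and zero on $\cQ_\alpha$. So $\pi$ is carried by the limits as $z\to\infty$. If $u$ is extreme, then $\pi$ must be the point mass at $u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
(i) By \eqref{eq:balance} and Lemmas \ref{lem:stack} and \ref{lem:starts}, the bounded variables $m_n(\phi-A\phi)$ tend to zero in probability for each bounded $\phi$. Lemma \ref{lem:tight} shows that the mean measures $\EE m_n$ are tight, so the laws of the $m_n$ are tight in $\ell^1$. Any limit in law $m$ satisfies $mA=m$ almost surely. The continuous map $m\mapsto(m/W)/m(1/W)$ sends $m_n$ to $\hu_n$. By Proposition \ref{prop:half} it sends $m$ into $\cQ_\alpha$.

(ii) By Lemma \ref{lem:martin}, choose $x_k\to\infty$ with $K_{x_k}\to u$. For fixed $z$, the strong law for the cycles gives $\hu_n\to K_z$ almost surely, pointwise and hence in $\ell^1$. Take $z_n=x_{k(n)}$ with $k(n)\to\infty$ slowly enough.
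\end{proof}

\section{Rates of convergence}\label{sec:rates}

\subsection{A central limit theorem}

For $f:S\to[0,1]$, the function $\psi_f=G(f-u(f))$ solves the Poisson equation $\psi_f-2P\psi_f=f-u(f)$. It is trivially $O(g)$. The Monte Carlo rate follows when it grows no faster than a function satisfying (W1) and (W2). We therefore consider the condition
\begin{equation}\tag{P}\label{P}
\cQ_\alpha=\{u\},\qquad\text{and}\qquad|\psi_f|\le CW\quad\text{for all }f:S\to[0,1].
\end{equation}

\begin{thm}\label{thm:clt}
Assume {\rm(W1)}, {\rm(W2)} and \eqref{P}. Let $(z_n)$ be moderate and satisfy \eqref{eq:far}. Then $u(W)<\infty$ and, for every $f:S\to[0,1]$,
\[
\sqrt n\,\{\hu_n(f)-u(f)\}\ \Longrightarrow\ N\big(0,\ u(W)\,u(Ws_f)\big),
\]
where $s_f(x)$ is the variance of $\xi_i(\psi_f/W)(Y_i)$ given $X_i=x$, a bounded function.
\end{thm}
\begin{proof}
Condition \eqref{eq:far} implies $z_n\to\infty$. By uniqueness and the proof of Theorem \ref{thm:conv}, $u(W)<\infty$ and $m_n\to m=uW/u(W)$ in probability.

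The function $\phi=\psi_f/W$ is bounded and $\phi-A\phi=(f-u(f))/W$. So \eqref{eq:balance} reads
\begin{equation}\label{eq:error}
\hu_n(f)-u(f)=\frac{R_n\phi(z_n)-Z_n(\phi)+M_n(\phi)}{n\,m_n(1/W)} .
\end{equation}
The first two terms of the numerator are $o_\PP(\sqrt n)$ by Lemmas \ref{lem:stack} and \ref{lem:starts}. The martingale has predictable variation $n\,m_n(s_f)$, with $m_n(s_f)\to m(s_f)$, and its increments have bounded conditional $p$th moments. The central limit theorem for martingale arrays \cite[Chapter 3]{hall1980} gives $M_n(\phi)/\sqrt n\Rightarrow N(0,m(s_f))$. Finally, $m_n(1/W)\to1/u(W)$.
\end{proof}

Only $O_\PP(1)$ cycles are begun here, and the cycle length need not have finite variance. The averaging takes place inside a tree.

\subsection{A rate without uniqueness}

When $\cQ_\alpha$ has many elements, the starting state selects the target. In this case we use weights of the order of $g$, which make the cycles short.

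\begin{thm}\label{thm:many}
Assume {\rm(W1)} and $C^{-1}g\le W\le Cg$. Let $(z_n)$ be moderate and put $L_n=1+\log g_\beta(z_n)$. Then, for every $u\in\cQ_\alpha$ and $f:S\to[0,1]$,
\[
|\hu_n(f)-u(f)|\le\|K_{z_n}-u\|+O_\PP(L_n/\sqrt n).
\]
\end{thm}
\begin{proof}
By \eqref{eq:drift},
\[
\EE T\le C\sum_{k\ge0}\frac{(2P)^kg(z_n)}{g(z_n)}\le C\sum_{k\ge0}\min\{1,\rho^kg_\beta(z_n)\}\le CL_n .
\]
Markov's inequality gives $\PP[R_n\le r]\le r\,\EE T/n$, so $1/R_n=O_\PP(L_n/n)$.

Apply \eqref{eq:balance} to $\phi=G(f-K_{z_n}(f))/W$, which is bounded uniformly in $n$ and vanishes at $z_n$. With Lemma \ref{lem:stack}, this gives
\[
\sum_{i\le n}\frac{f(X_i)-K_{z_n}(f)}{W(X_i)}=O_\PP(\sqrt n).
\]
Next apply it to $\phi=G1/W$, which is bounded above and away from zero. This gives $\sum_{i\le n}1/W(X_i)\ge R_n/C-O_\PP(\sqrt n)$. Since $L_n=o(\sqrt n)$, the ratio of the two sums is $O_\PP(L_n/\sqrt n)$.
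\end{proof}

\section{Processes that descend through regions}\label{sec:regions}

In this section $W=1$.

\subsection{A maximum principle}

Although $U$ magnifies time $t$ by $e^{\alpha t}$, the solution of the Poisson equation cannot be large and of one sign on a set which the process must cross.

\begin{lem}\label{lem:max}
Let $u=\lim_jK_{z_j}$ with $z_j\to\infty$, let $f:S\to[0,1]$, and put $\chi=\alpha U(f-u(f))$. Suppose that a finite set $F\subset S$ is hit almost surely from all but finitely many states. Then
\[
\min_F\chi\le u(f),\qquad \max_F\chi\ge u(f)-1 .
\]
\end{lem}
\begin{proof}
Let $\sigma$ be the hitting time of $F$. Since $f-u(f)\ge-u(f)$, the strong Markov property gives, for all but finitely many $z$,
\[
\chi(z)-u(f)\ge\EE_z\big[e^{\alpha\sigma}\{\chi(X(\sigma))-u(f)\}\big],\qquad g(z)=\EE_z[e^{\alpha\sigma}g(X(\sigma))].
\]
If $\min_F\chi>u(f)$, then $\chi-u(f)\ge\varepsilon g$ on $F$ for some $\varepsilon>0$, and hence at all these $z$. But
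\[
f(z_j)-u(f)+2\chi(z_j)=G1(z_j)\{K_{z_j}(f)-u(f)\}=o(g(z_j)),
\]
and $g(z_j)\to\infty$. This is a contradiction. The second bound follows on replacing $f$ by $1-f$.
\end{proof}

If $\chi$ is bounded uniformly in $f$, then so is $\psi_f=f-u(f)+2\chi$. In that case $\|K_z-u\|=O(1/g(z))$, so $\cQ_\alpha=\{u\}$ by Lemma \ref{lem:martin}, and \eqref{P} holds.

\subsection{Skip-free processes}

The process is \emph{downward skip-free} if $S=\{1,2,\dots\}$ and every jump from $x$ lands in $\{x-1,x+1,x+2,\dots\}$. This covers birth-death processes, pure death processes and single-type Markov branching processes. The rates and the upward jumps are unrestricted.

\begin{remark}
Here \eqref{A} holds as soon as one high-energy QSD $u$ exists. The passage times $\sigma_k$ from $k$ to $k-1$ are independent, so if \eqref{A} fails then $\sum_k\sigma_k<\infty$ almost surely. Choose $x$ with $\PP[\sum_{k>x}\sigma_k>1]\le e^{-2\beta}$. The Markov property at integer times then shows that $g_\beta$ is bounded, whereas $u(g_\beta)=\infty$.
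\end{remark}

We measure the distance of the starting state by
\[
\ell=\ell(z)=-\log\EE_z[e^{-\alpha\tau}],
\]
and write $\|\cdot\|_2$ for the root mean square of a random variable.

\begin{thm}\label{thm:skip}
Let $u$ be a high-energy QSD, with rate $\alpha$, of a downward skip-free process. Then $\cQ_\alpha=\{u\}$, and the unweighted sampler has the following properties for all $f:S\to[0,1]$ and $n\ge2$.
\begin{itemize}
\item[(i)] For every $z$ and $\eta\in(0,1)$, with probability at least $1-\eta$,
\[
|\hu_n(f)-u(f)|\le\sqrt{\frac{18\log(2/\eta)}n}+\frac{2(R_n+H_n)}n .
\]
\item[(ii)] If $\ell\ge\log(8n)$ and $\lambda\ge(1+\varepsilon)\alpha$, then
\[
\|\hu_n(f)-u(f)\|_2\le\frac3{\sqrt n}+\frac{C_\varepsilon\ell}n,\qquad
\|\EE\hu_n-u\|\le\frac{C_\varepsilon\ell}n,\qquad \|H_n\|_2\le C_\varepsilon\ell,
\]
where $C_\varepsilon$ depends only on $\varepsilon$.
\item[(iii)] If $\ell\ge\log(8n)$, then $\|\hu_n(f)-u(f)\|_2\le C_0\sqrt{\ell\log(n)/n}$, where $C_0$ is an absolute constant.
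\end{itemize}
The smallest $z$ with $\ell(z)\ge\log(8n)$ has $\ell(z)\le\log(16n)$.
\end{thm}

Part (i) is a confidence interval in which every quantity is observed during the run. Since $\EE\hu_n$ is the law of one uniformly chosen $X_i$, part (ii) shows that the number of particles needed for a single draw grows only logarithmically in the required accuracy. Part (iii) is uniform as $\alpha\uparrow\lambda$.

The proof needs a bound on $g_\beta(z)$ in terms of $\ell$ alone.

\begin{lem}\label{lem:gamma}
For a downward skip-free process, let $\alpha\le\kappa<\lambda$ and $0<\theta<\kappa$. Then
\[
g_\theta(z)\le2\Big(\frac{\kappa}{\kappa-\theta}\Big)^j,\qquad j=\Big\lceil\frac{\ell(z)+\log2}{\log(1+\alpha/\kappa)}\Big\rceil .
\]
Moreover $\ell(z)-\ell(z-1)\le\log2$.
\end{lem}
\begin{proof}
For $x\ge0$, the process on $\{x+1,x+2,\dots\}$ absorbed at $x$ satisfies \eqref{A}, and its value of $\lambda$ is at least the original one. By Lemma \ref{lem:martin} it has a $\kappa$-QSD $u^x$. Put $x_0=0$ and draw $x_{i+1}$ from $u^{x_i}$.

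The absorption time from $x_j$ is the sum of the passage times from $x_i$ to $x_{i-1}$, $1\le i\le j$. Given $x_0,\dots,x_{i-1}$ and the first $i-1$ of these times, the $i$th is $\mathrm{Exp}(\kappa)$. Hence the sum is $\mathrm{Gamma}(j,\kappa)$. Since $g_{-\alpha}$ is decreasing,
\[
\PP[x_j<z]\le\frac{\EE g_{-\alpha}(x_j)}{g_{-\alpha}(z)}=(1+\alpha/\kappa)^{-j}e^{\ell(z)}\le\tfrac12 .
\]
Since $g_\theta$ is increasing, $g_\theta(z)/2\le\EE g_\theta(x_j)=(\kappa/(\kappa-\theta))^j$.

Finally take $\kappa=\alpha$. A path started from $u^{z-1}$ passes through $z$, so $\sigma_z$ is stochastically smaller than an $\mathrm{Exp}(\alpha)$ variable. Thus $\EE e^{-\alpha\sigma_z}\ge1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:skip}]
Apply Lemma \ref{lem:max}, for any limit of the $K_z$, to each singleton $F$. This gives uniqueness and $u(f)-1\le\chi\le u(f)$. Hence
\[
u(f)-2\le\psi_f\le u(f)+1\qquad\text{on }S\cup\{0\}.
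\]
Thus $|\psi_f|\le2$, and $2\psi_f(Y_i)$ lies in a fixed interval of length $6$. By \eqref{eq:balance},
\begin{equation}\label{eq:skip}
\big|n\{\hu_n(f)-u(f)\}-M_n(\psi_f)\big|\le2(R_n+H_n).
\end{equation}
The martingale has mean zero and variance at most $9n$, and the Azuma--Hoeffding inequality gives $\PP[|M_n(\psi_f)|\ge s]\le2e^{-s^2/(18n)}$. This proves (i).

Now suppose that $\ell\ge\log(8n)$ and define $t$ by $e^{\alpha t}=4n$. Then $\PP_z[\tau\le t]\le e^{\alpha t-\ell}\le1/2$. In the time of the process, a cycle is a Yule tree of rate $\alpha$ whose lines of descent follow $X$ until absorption. Let $N$ be the number of lines not absorbed at time $t$. Then
\[
T\ge N,\qquad \EE N=e^{\alpha t}\PP_z[\tau>t]\ge2n,\qquad\EE N^2\le2e^{2\alpha t}=32n^2 .
\]
The Paley--Zygmund inequality gives $\PP[T\ge n]\ge1/32$. So $R_n$ is dominated by a geometric variable of mean $32$. It remains to bound $H_n\le2(D_n+1)$.

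For (ii), take $\beta=(1+\varepsilon/3)\alpha$ and $\kappa=(1+2\varepsilon/3)\alpha$. Lemma \ref{lem:gamma} gives $\log g_\beta(z)\le C_\varepsilon\ell$, and Lemma \ref{lem:stack} then gives $\|D_n\|_2\le C_\varepsilon\ell$. The three bounds follow from \eqref{eq:skip}.

For (iii), put $\delta=\sqrt{\ell\log(n)/n}\ge n^{-1/2}$. We may assume that $\delta\le1/2$. Let $\PP'$ be the law of the first $n$ steps when the simulation times have rate $\alpha'=(1-\delta)\alpha$. The likelihood ratio $d\PP/d\PP'$ has second moment $(1-\delta^2)^{-n}$ under $\PP'$. Put $\theta=(1-\delta/2)\alpha$, so that $2\alpha'/(\alpha'+\theta)\le1-\delta/4$. By the Cauchy--Schwarz inequality, and Lemma \ref{lem:stack} with $(\alpha',\theta)$ in place of $(\alpha,\beta)$,
\[
\PP[D_n\ge k]\le(1-\delta^2)^{-n/2}\big\{n\,g_\theta(z)(1-\delta/4)^k\big\}^{1/2}.
\]
Lemma \ref{lem:gamma} with $\kappa=\alpha$ gives $\log g_\theta(z)\le C\ell\log(2/\delta)\le Cn\delta^2$, with absolute constants. Hence $\PP[D_n\ge k]\le\exp(Cn\delta^2-k\delta/8)$, and $\|D_n\|_2\le Cn\delta$. Now (iii) follows from \eqref{eq:skip}. The last statement of the theorem follows from Lemma \ref{lem:gamma}.
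\end{proof}

The order $n^{-1/2}$ cannot be improved, even when whole trajectories are observed.

\begin{prop}
Consider any estimator of $u(1)$ based on $\alpha$ and on $n$ simulated trajectories with adaptively chosen starting states and durations. There is a pure death process with $\lambda=2\alpha$, satisfying \eqref{A}, for which its root mean square error is at least $1/(16\sqrt n)$.
\end{prop}
\begin{proof}
Let the death rate be $2\alpha$ at each $k\ge2$. At state $1$ let it be $d_1=2\alpha$ or $d_1=2\alpha(1+n^{-1/2})$. Since $\alpha=u(1)d_1$, the two values of $u(1)$ differ by at least $1/(4\sqrt n)$. Each trajectory contains at most one holding time at state $1$. So the relative entropy between the two laws of the data is at most $n\{n^{-1/2}-\log(1+n^{-1/2})\}\le1/2$. By Pinsker's inequality the two probabilities of any event differ by at most $1/2$. Under one of the laws, the error is therefore at least $1/(8\sqrt n)$ with probability at least $1/4$.
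\end{proof}

\subsection{Example: Regions with several states}

Suppose that $S$ is partitioned into non-empty finite regions $S_1,S_2,\dots$, that $S_0=\{0\}$, and that a jump lowers the index of the region by at most one. Given a start in $S_k$, let $\sigma$ be the hitting time of $S_{k-1}$. This setting includes chains on the integers with bounded downward jumps, and queues with a finite environment.

\begin{prop}
Suppose that the jump rates are bounded and that $\sup_x\EE_x[e^{\kappa\sigma}]<\infty$ for some $\kappa>0$. Suppose also that, for some $\varepsilon>0$ and all $x,x'$ in a common region,
\[
\|\PP_x[X(\sigma)\in\cdot]-\PP_{x'}[X(\sigma)\in\cdot]\|\le2(1-\varepsilon).
\]
Let $\alpha<\kappa$ satisfy $\sup_x\EE_x[e^{\alpha\sigma}]<1+\varepsilon/2$, as all small $\alpha$ do. Then $\cQ_\alpha$ is a singleton, and the conclusion of Theorem \ref{thm:clt} holds for $W=1$ and any $z_n\in S_{\lceil b\log n\rceil}$, provided that $b$ is large enough.
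\end{prop}
\begin{proof}
Absorption from $S_k$ takes at least $k$ jumps. With bounded rates this gives \eqref{A}, and also \eqref{eq:far} for large $b$. On $S_k$ we have $g_\kappa\le C^k$, so $\lambda\ge\kappa$ and $(z_n)$ is moderate for $\beta\in(\alpha,\kappa)$.

Put $\eta=\sup_x\EE_x[e^{\alpha\sigma}]-1$, which tends to zero with $\alpha$ by Jensen's inequality. Let $\chi$ be as in Lemma \ref{lem:max} and let $o_k$ be its oscillation on $S_k$, with $o_0=0$. The lemma gives $|\chi|\le1+o_k$ on $S_k$. For $x\in S_k$, the strong Markov property then gives
\[
|\chi(x)-\EE_x\chi(X(\sigma))|\le\eta+\eta(1+o_{k-1}).
\]
Hence $o_k\le(1-\varepsilon+2\eta)o_{k-1}+4\eta$, and so $o_k\le4\eta/(\varepsilon-2\eta)$. Thus $\chi$ is bounded uniformly in $f$, and \eqref{P} holds.
\end{proof}

\section{Multitype branching processes}\label{sec:branching}

Let $X$ be a Markov branching process with $d$ types, so that $S=\NN_0^d\setminus\{0\}$. Assume that the offspring laws have finite second moments. Write $\EE_xX(t)=xe^{tB}$, and assume that every eigenvalue of $B$ has negative real part. Let $|x|=\sum_ix_i$ and $\mu_x(t)=\EE_x|X(t)|$.

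Let $-\lambda_i$ be the eigenvalue with largest real part of the restriction of $B$ to the types accessible from $i$. Call type $i$ \emph{simple} if this eigenvalue is algebraically simple. If $B$ is irreducible, then every type is simple. Fix $\varepsilon\in(0,\min_i\lambda_i)$ such that, for each simple $i$, the other eigenvalues of the restriction have real part less than $-\lambda_i-\varepsilon$. For $0<\beta<\min_i\lambda_i$ we have
\begin{equation}\label{eq:mean}
\mu_x(t+s)\le Ce^{-\beta s}\mu_x(t),\qquad s,t\geq 0.
\end{equation}

\subsection{Green functions from a large population}

The following estimates are quantitative forms of classical results \cite{joffe1967,ogura1975}. We regard $\ell^1(\NN_0^d)$ as a Banach algebra under convolution, with unit $\delta_0$, and put $v_i(t)=\delta_0-\PP_{e_i}[X(t)\in\cdot]$.

\begin{lem}\label{lem:yaglom}
\begin{itemize}
\item[(i)] We have $\EE_x|X(t)|^2\le\mu_x(t)^2+C\mu_x(t)$ and
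\[
C^{-1}\min\{1,\mu_x(t)\}\le\PP_x[\tau>t]\le\min\{1,\mu_x(t)\},\qquad \PP_x[\tau\le t]\le e^{-\mu_x(t)/C}.
\]
In particular \eqref{A} holds and $\lambda=\min_i\lambda_i$.
\item[(ii)] For each simple type $i$ there are $h_i>0$ and a distribution $y_i$ on $S$ such that
\[
\|v_i(t)-e^{-\lambda_it}h_i(\delta_0-y_i)\|\le Ce^{-(\lambda_i+\varepsilon)t}.
\]
If $B$ is irreducible, then $y_i$ does not depend on $i$, and $Bh=-\lambda h$.
\end{itemize}
\end{lem}
\begin{proof}
(i) The second factorial moments $q_i(t)$ of $|X(t)|$ from $e_i$ solve $q'=Bq+J$ with $q(0)=0$. Here $J_i(t)$ is a quadratic form in the $\mu_{e_j}(t)$ with $j$ accessible from $i$. For such $j$, $\mu_{e_j}(t)\le C\mu_{e_i}(t+1)\le C\mu_{e_i}(t)$. Hence $J_i(t)\le Ce^{-\beta t}\mu_{e_i}(t)$. Variation of constants gives $q_i(t)\le C\mu_{e_i}(t)$, and adding variances over the initial individuals gives the first bound. The bounds on survival follow from the Markov and Cauchy--Schwarz inequalities. The bound on extinction follows by independence of the initial individuals. Finally, $\mu_{e_i}(t)\ge e^{-\lambda_it}/C$, which together with \eqref{eq:mean} identifies $\lambda$.

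(ii) Discard the types not accessible from $i$. For probability distributions $\nu_1,\dots,\nu_k$, telescoping gives
\[
\Big\|\delta_0-\prod_r\nu_r-\sum_r(\delta_0-\nu_r)\Big\|\le\sum_{r<s}\|\delta_0-\nu_r\|\,\|\delta_0-\nu_s\| .
\]
The backward equation therefore takes the form $v'=Bv+\widetilde J$, with
\[
\|\widetilde J_j(t)\|\le C\max_k\|v_k(t)\|^2\le Ce^{-2\lambda_it}.
\]
Also $e^{tB}=e^{-\lambda_it}\Lambda+O(e^{-(\lambda_i+\varepsilon)t})$, where $\Lambda$ is the rank-one spectral projection. Variation of constants yields
\[
v(t)=e^{-\lambda_it}\Lambda\Big\{v(0)+\int_0^\infty e^{\lambda_is}\widetilde J(s)\,ds\Big\}+O(e^{-(\lambda_i+\varepsilon)t}).
\]
Each $e^{\lambda_it}v_i(t)$ has the form $r(\delta_0-y)$, with $y$ a distribution on $S$ and $r\geq1/C$ by (i). So the limit has this form too. The last statement holds because $\Lambda$ has rank one.
\end{proof}

Let $w\in[0,\infty)^d$ be non-zero and vanish off the simple types. Define the compound Poisson laws
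\[
\Pi_w(t)=\exp\Big\{-\sum_iw_ie^{-\lambda_it}h_i(\delta_0-y_i)\Big\},\qquad -\infty<t<\infty,
\]
and put
\[
V_w=\int_{-\infty}^\infty e^{\alpha t}\,\Pi_w(t)|_S\,dt,\qquad u_w=V_w/\|V_w\| .
\]
The integral converges because $0<\alpha<\lambda$. For one type this is the representation in \cite{maillard2018}. A shift of $t$ gives
\begin{equation}\label{eq:scale}
V_{(w_ie^{\lambda_is})_i}=e^{\alpha s}V_w .
\end{equation}

If $x\in S$ contains only simple types, then Lemma \ref{lem:yaglom}(ii), applied to one initial individual at a time, gives
\[
\|\PP_x[X(t)\in\cdot]-\Pi_x(t)\|\le\min\Big\{2,\ C\sum_ix_ie^{-(\lambda_i+\varepsilon)t}\Big\},\qquad t\ge0 .
\]
Integrate this against $e^{\alpha t}$. Negative times contribute at most $1/\alpha$ to $\|V_x\|$, so
\begin{equation}\label{eq:green}
\|G(x,\cdot)-2\alpha V_x\|\le C\sum_ix_i^{\alpha/(\lambda_i+\varepsilon)}.
\end{equation}

\subsection{Simulating the high-energy QSDs}

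Both importance functions below are computed from the mean matrix alone.

\begin{thm}\label{thm:branching}
Consider a subcritical multitype Markov branching process with finite offspring variances. Let $0<\alpha<\lambda$ and $f:S\to[0,1]$.
\begin{itemize}
\item[(i)] Suppose that $B$ is irreducible. Then $\cQ_\alpha$ has a single element $u$. Take
\[
W(x)=\big(x\cdot h/\min_ih_i\big)^r,\qquad \alpha/(\lambda+\varepsilon)\le r<\alpha/\lambda,
\]
and $|z_n|=\lceil n^b\rceil$ with $b$ large enough. Then $\sqrt n\{\hu_n(f)-u(f)\}$ has the normal limit of Theorem \ref{thm:clt}.
\item[(ii)] For general $B$, each $u_w$ belongs to $\cQ_\alpha$. Take
\[
W(x)=e^{\alpha t_x},\qquad t_x=\sup\{t\ge0:\mu_x(t)\ge1\},
\]
and $z_n=(\lfloor w_in^{b\lambda_i}\rfloor)_i$ with $b$ large enough. Then $\hu_n(f)-u_w(f)=O_\PP(n^{-1/2}\log n)$.
\end{itemize}
\end{thm}
\begin{proof}
The time $\tau$ is the maximum of the extinction times of the initial individuals. Hence $g_\beta(x)\le C|x|$, and $\log g_\beta(z_n)=O(\log n)$ in both parts.

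(i) Here $V_x$ depends only on $x\cdot h$. By \eqref{eq:scale}, it is a constant multiple of $(x\cdot h)^{\alpha/\lambda}u$ for a single distribution $u$. Then \eqref{eq:green} shows that $g(x)$ is of order $|x|^{\alpha/\lambda}$, that $K_x\to u$, and that $|\psi_f(x)|\le C|x|^{\alpha/(\lambda+\varepsilon)}$. With Lemma \ref{lem:martin}, this proves \eqref{P}.

Condition (W1) holds with $p=2/r$, by Lemma \ref{lem:yaglom}(i). For fixed $t$, the variable $X(t)\cdot h$ has mean $e^{-\lambda t}x\cdot h$ and variance $O(|x|)$. So Fatou's lemma gives
\[
\liminf_{x\to\infty}\frac{2PW(x)}{W(x)}\ge\frac{2\alpha}{\alpha+r\lambda}>1,
\]
which is (W2). Finally $\PP_{z_n}[\tau\le a\log n]\le\exp(-n^{b-a\lambda}/C)$, so \eqref{eq:far} holds when $b>a\lambda$. Theorem \ref{thm:clt} applies.

(ii) Since $\mu_x(t_x)=1$, Lemma \ref{lem:yaglom}(i) gives $g\ge W/C$. By the same lemma and \eqref{eq:mean}, for all $y\in S$ and $t\ge0$,
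\[
g(y)\le e^{\alpha t}\Big\{1+\int_0^\infty\alpha e^{\alpha s}\min\big(1,Ce^{-\beta s}\mu_y(t)\big)\,ds\Big\}\le Ce^{\alpha t}\{1+\mu_y(t)^{\alpha/\beta}\}.
\]
Taking $y=x$ and $t=t_x$ gives $g\le CW$. Taking $y=X(s)$, $t=t_x$ and $p=2\beta/\alpha>2$, Jensen's inequality gives
\[
P_s(W^p)(x)\le CW(x)^p\{1+\EE_x|X(s+t_x)|^2\}\le CW(x)^p
\]
uniformly in $s$. So the hypotheses of Theorem \ref{thm:many} hold, with $L_n=O(\log n)$.

Rounding the coordinates of $(w_in^{b\lambda_i})_i$ changes the corresponding law $\Pi(t)$ by at most $Ce^{-\lambda t}$ for $t\ge0$. It therefore changes $V$ by $O(1)$. By \eqref{eq:scale} and \eqref{eq:green},
\[
\|K_{z_n}-u_w\|\le Cn^{-b\varepsilon'},\qquad\varepsilon'=\min_i\frac{\alpha\varepsilon}{\lambda_i+\varepsilon}.
\]
Hence $u_w\in\cQ_\alpha$ by Lemma \ref{lem:martin}, and any $b\ge1/(2\varepsilon')$ gives the stated rate.
\end{proof}

\subsection{Example: Transient immunity process}

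In the transient immunity process of \cite{griffin2017}, each infective infects others at rate $r_1$ and becomes immune at rate $r_2>r_1$. Immunity is lost at rate $r_3$. This is a two-type branching process whose state space has infinitely many communicating classes.

Suppose that $r_3>r_2-r_1$. Both types are then simple, with $\lambda_1=r_2-r_1$ and $\lambda_2=r_3$. For each $\alpha<r_2-r_1$ the $\alpha$-QSD is not unique. Indeed, $u_{(0,1)}$ charges only states without infectives. On the other hand $u_{(1,0)}$ charges states with infectives, because the infection itself survives to time $t$ with probability of order $e^{-\lambda_1t}$. By Theorem \ref{thm:branching}(ii), starting with $\lfloor w_1n^{b(r_2-r_1)}\rfloor$ infectives and $\lfloor w_2n^{br_3}\rfloor$ immune individuals selects $u_w$, with error of order $n^{-1/2}\log n$.

\section{Conclusion}

High-energy QSDs can be simulated to any accuracy with finitely many particles. It is enough to fix the splitting rate at $\alpha$, without renormalizing the population, and to start far from absorption. Under \eqref{A} this reaches every extremal high-energy QSD, and hence every high-energy LCD that is determined by its rate. For downward skip-free processes the sampler needs no importance function, stores logarithmically many particles and has the optimal order of error.

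Several questions remain. Theorem \ref{thm:conv} gives no rate, and in general it does not identify the starting states that select a given extreme point. The rates of Section \ref{sec:rates} need a suitable $W$, and it would be useful to learn one during the run, perhaps by prescribing the share of effort in each region. We also do not know whether the logarithms in Theorem \ref{thm:skip}(iii) and Theorem \ref{thm:branching}(ii) can be removed.

\end{document}
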